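\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\post}{\overline{\nu}}
\newcommand{\uD}{\underline{D}}
\newcommand{\cqfd}{\hfill$\Box$}

\begin{document}
\title{\bf About the non-asymptotic coverage and optimality\\ of reference posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study, for a fixed number $n$ of i.i.d.\ observations, the frequentist behaviour of the posterior distribution under the {\em reference prior}, the prior which maximizes the mutual information between the parameter and the sample. No smoothness, dimension or prior mass condition is imposed.

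We show that this posterior gives a valid assessment of its own error at {\em every} parameter. In any model of finite capacity, the risk of the predictive distribution is bounded by the expectation of an observable measure of posterior uncertainty. For a Gaussian mean in an arbitrary compact set, the mean squared error is at most twice the expected posterior variance. When likelihood ratios are bounded, credible Hellinger balls of a suitable level become honest confidence sets once their squared radius is multiplied by a constant and increased by a term of order $\sqrt d/n$, where $d/n$ is the maximal risk. The posterior is also locally minimax: up to a constant, it does as well at each point as any estimator does near that point with a fixed fraction of the sample. In the Gaussian case the critical fraction is exactly $1/4$.
\end{abstract}

\section{Introduction}
Our aim is to show that one classical rule for choosing a prior leads, in very general models, to a posterior which is both accurate and honest about its accuracy. We start from Birg\'e (2015). Following Le Cam (1973 and 1982) and Ghosal, Ghosh and van der Vaart (2000), that paper derives non-asymptotic bounds from an entropy condition on the model and a growth condition on the prior mass of Hellinger balls. The bounds are first proved under a local mixture of the model. Outside the parametric case, they are then carried over to the true distribution at the price of the Kullback-Leibler divergence between the two. We shall see that, for the reference prior and a well-chosen mixture, this price is controlled automatically.

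The framework is as follows. We observe $\X=(X_1,\ldots,X_n)$, where the $X_i$ are i.i.d.\ with distribution $P_s$ on $\mathscr X$ and $s$ is an unknown point of a set $S$. Each $P_t$, $t\in S$, has a density $f_t$ with respect to a $\sigma$-finite measure $\mu$. We write $K$ for the Kullback-Leibler divergence and $h$ for the Hellinger distance, so that $h^2(t,u)=\frac12\int(\sqrt{f_t}-\sqrt{f_u})^2d\mu$. We assume that $(S,h)$ is a separable metric space, endowed with its Borel sets, and that $f_t(x)$ is jointly measurable. For a probability $\pi$ on $S$, set
\[
P_\pi^{(k)}=\int P_t^{\otimes k}d\pi(t),\qquad
I_k(\pi)=\int K\big(P_t^{\otimes k},P_\pi^{(k)}\big)d\pi(t),\qquad C_n=\sup_\pi I_n(\pi).
\]
The number $C_n$ is the {\em capacity} of the experiment, and a {\em reference prior} is a maximizer $\nu$ of $I_n$. This is the finite-sample prior of Bernardo (1979) and Berger, Bernardo and Mendoza (1989). It depends on $n$ and on the model, but on no loss function, level or tuning parameter.

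The theory of these priors is mostly concerned with their limit as $n\to\infty$, which is Jeffreys' prior in regular models; see Clarke and Barron (1994) and Berger, Bernardo and Sun (2009). The closest work to ours is Abbott and Machta (2023). They show on examples that the limit can be badly biased in high dimension, and give numerical evidence that the finite-sample prior is not. We know of no published general risk bound or coverage theorem for its posterior.

We address two questions. The first is accuracy. General optimal procedures have been built from nets (Yang and Barron, 1999; Neykov, 2023) or by replacing the likelihood (Baraud and Birg\'e, 2020). Sections~\ref{A} and~\ref{B} show that the ordinary posterior under $\nu$ adapts to the local complexity of the model.

The second, and main, question is whether the spread of the posterior reflects its actual error. In general it does not (Freedman, 1999). Positive results beyond the Bernstein-von Mises theorem usually concern particular priors and exclude some parameters, as in Szab\'o, van der Vaart and van Zanten (2015) and Rousseau and Szab\'o (2020). Kleijn (2021) enlarges credible sets asymptotically, under a remote contiguity condition on the prior. M\"uller and Norets (2016) and Duanmu, Roy and Smith (2023) obtain by fixed point arguments a prior tailored to a given family of credible sets and a given level. In Section~\ref{C} the prior is given in advance, no parameter is excluded, and all credible balls are handled at once. Our constants are not optimized, and those of Theorem~\ref{T-cover} are too large for practical use.

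\paragraph{Some notations}
We denote by $\mathcal B(u,\rho)$ the closed Hellinger ball in $S$ with center $u\in S$ and radius $\rho$, and by $\pi_B$ the probability $\pi$ conditioned on $B$. We set $K(t,u)=K(P_t,P_u)$, $f_t(\x)=\prod_if_t(x_i)$ and $g(\x)=\int f_t(\x)d\nu(t)$. The posterior given $X_1,\ldots,X_k$ is $\post_k$, and $\post=\post_n$. The predictive distribution is $\widehat P_k=\int P_t\,d\post_k(t)$, with density $\widehat f_k$. The {\em redundancy} and the {\em posterior risk} at $s$ are
\[
D_k(s)=K\big(P_s^{\otimes k},P_\nu^{(k)}\big)=\sum_{j=0}^{k-1}\E_s\big[K(P_s,\widehat P_j)\big],
\qquad \mathcal R(s)=\E_s\left[\int h^2(s,t)\,d\post(t)\right].
\]
A Bayes estimator for the loss $h^2$ has risk at most $4\mathcal R(s)$.

We use freely the chain rule and the data processing inequality for $K$, the bound $2h^2\le K$, and the identity
\begin{equation}\label{E-comp}
\int K\big(P_t^{\otimes k},Q\big)d\pi(t)=I_k(\pi)+K\big(P_\pi^{(k)},Q\big).
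\end{equation}
The increment $I_{k+1}(\pi)-I_k(\pi)$ is the Bayes risk for the loss $K$ with $k$ observations. Hence $k\mapsto I_k(\pi)$ is concave and, for any density estimator $T$ based on $m\le n$ observations,
\begin{equation}\label{E-incr}
I_n(\pi)\le I_m(\pi)+(n-m)\int\E_t\left[K(P_t,T)\right]d\pi(t).
\end{equation}

\section{A toy example}\label{T}
Suppose that we have a single observation $Y\sim\mathcal N(s,I_N)$ and that $S$ is any compact subset of $\mathbb R^N$. Let $\nu$ be a reference prior, $\widehat s(y)$ the posterior mean and $V(y)=\int\|t-\widehat s(y)\|^2d\post(t|y)$ the posterior variance.

It is classical that $D_1\le C_1$ on $S$, with equality $\nu$-almost everywhere (see Proposition~\ref{P-ref} below). Integrate this equality with respect to some $\pi\ll\nu$. By (\ref{E-comp}) and data processing,
\[
C_1\le I_1(\pi)+K(\pi,\nu).
\]
Now take $\pi=\post(\cdot|y)$. Then (\ref{E-comp}) with $Q=\mathcal N(\widehat s(y),I_N)$ gives $I_1(\pi)\le V(y)/2$. If $\varphi$ is the standard normal density,
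\[
K(\pi,\nu)=\int\log\varphi(y-t)\,d\pi(t)-\log g(y)=\log\varphi(y-\widehat s(y))-\frac{V(y)}2-\log g(y).
\]
The variances cancel, and $C_1+\log g(y)\le\log\varphi(y-\widehat s(y))$ for all $y$. Since $D_1(s)\le C_1$, the expectation of the left-hand side under $P_s$ is at least $\E_s[\log\varphi(Y-s)]$. Therefore $\E_s\|Y-\widehat s(Y)\|^2\le N$. Finally, the divergence of $\widehat s$ is $V$, so Stein's identity reads
\[
\E_s\|\widehat s(Y)-s\|^2=\E_s\|Y-\widehat s(Y)\|^2-N+2\E_s[V(Y)].
\]
We have proved the following.

\begin{proposition}\label{P-toy}
For every $N$, every compact $S\subset\mathbb R^N$ and every $s\in S$, the reference posterior satisfies
\[
\E_s\left[\|\widehat s(Y)-s\|^2\right]\le2\,\E_s[V(Y)].
\]
\end{proposition}

For any prior, the two expectations agree on average over the prior. What is particular here is an inequality at each point, including points outside the support of $\nu$.

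No such inequality holds for Jeffreys' prior, which is here the uniform one. Take, as Abbott and Machta (2023) do, a thin cone, say $\{(x,z)\in[0,N]\times\mathbb R^{N-1}:\|z\|\le\eta x\}$, and let $s=0$. As $\eta\to0$, the posterior density of $x$ becomes proportional to $x^{N-1}e^{-(x-Y_1)^2/2}$. Its variance is at most one while its mean is of order $\sqrt N$.

\section{Concentration of the posterior distribution}\label{A}
\subsection{Our assumptions}
We return to the general framework. To allow for approximate maximizers of $I_n$, we only require the following of the prior.

\begin{assumption}\label{A-prior}
There exist finite constants $\uD$ and $\Delta\ge0$ such that $D_n(s)\le\uD+\Delta$ for all $s\in S$ and $D_n(t)\ge\uD$ for $\nu$-almost all $t$.
\end{assumption}

This implies that $C_n<\infty$ and that $\post$ is well defined $P_s^{\otimes n}$-a.s.\ for all $s$. Exactly as in the toy example, it also implies that
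\begin{equation}\label{E-key}
K(\pi,\nu)+I_n(\pi)\ge\uD\quad\mbox{for every probability $\pi$ on $S$.}
\end{equation}
In particular $\nu(B)\le\exp[I_n(\nu_B)-\uD]$: a set can carry a large mass only if it contains many distinguishable points. Inequality (\ref{E-key}) replaces the growth condition of Birg\'e (2015).

\begin{proposition}\label{P-ref}
Let $C_n<\infty$. A prior is a reference prior if and only if it satisfies Assumption~\ref{A-prior} with $\Delta=0$, and then $\uD=C_n$. Moreover, for each $\Delta>0$ some prior satisfies Assumption~\ref{A-prior}.
\end{proposition}

The first statement is classical (Kemperman, 1974; see also Haussler, 1997). The capacity is finite as soon as the densities have an integrable envelope. Theorems~\ref{T-conc} and~\ref{T-mean} need nothing more. Theorems~\ref{T-opt} and~\ref{T-cover} use, respectively, the first and the second of the following conditions.

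\begin{assumption}\label{A-kappa}
For some $\kappa<\infty$, $K(t,u)\le\kappa h^2(t,u)$ for all $t,u\in S$.
\end{assumption}

\begin{assumption}\label{A-M}
For some $M<\infty$, $0<f_t(x)\le Mf_u(x)$ for all $t,u\in S$ and $x\in\mathscr X$.
\end{assumption}

By Lemma~4 of Birg\'e (2015), Assumption~\ref{A-M} implies Assumption~\ref{A-kappa} with $\kappa=4+2\log M$.

\subsection{A basic concentration result}
Define the {\em local capacity} at $s$ by
\[
C_n(s)=\sup_\pi\left\{I_n(\pi)-\frac n{18}\int h^2(s,t)\,d\pi(t)\right\}\le C_n.
\]

\begin{theorem}\label{T-conc}
Under Assumption~\ref{A-prior}, for all $s\in S$,
\begin{equation}\label{E-conc}
\E_s\left[\log\int e^{nh^2(s,t)/4}\,d\post(t)\right]\le\frac92C_n(s)+\Delta,
\end{equation}
hence $n\mathcal R(s)\le18C_n(s)+4\Delta$. If $n\ge2$ and $\overline P$ is the average of the $\widehat P_j$ over $\lceil n/2\rceil\le j<n$, then
\begin{equation}\label{E-pred}
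\lfloor n/2\rfloor\,\E_s\big[K(P_s,\overline P)\big]\le\frac92C_n(s)+\Delta.
\end{equation}
\end{theorem}

Here are two ways of bounding $C_n(s)$. We denote by $R^K_m$ the minimax risk over $S$ for the loss $K$ with $m$ observations, all density estimators being allowed.

\begin{corollary}\label{C-conc}
Let Assumption~\ref{A-prior} hold.

(i) Let $nr_0^2\ge216$. Suppose that, for each $r\ge r_0$, the ball $\mathcal B(s,r)$ is covered by at most $e^{nr^2/216}$ sets of the form $\{t:K(P_t,Q)\le r^2/216\}$, where the $Q$ are arbitrary probabilities. Then $\mathcal R(s)\le r_0^2/4+4\Delta/n$.

(ii) If $\{P_t,t\in S\}$ is convex and $1\le m\le n/288$, then for all $s\in S$,
\[
\mathcal R(s)\le19R^K_m+\frac{4\Delta}n\qquad\mbox{and}\qquad\E_s\big[K(P_s,\overline P)\big]\le10R^K_m+\frac{3\Delta}n.
\]
\end{corollary}

Since the $Q$ in (i) need not belong to the model, $K$ may be infinite on $S\times S$. For the uniform distributions on $[t,t+1]$, $t\in[0,1]$, uniform distributions on slightly longer intervals give $r_0^2=216\log(432)/n$. Statement (ii) says that $\overline P$ is minimax for the loss $K$, up to constant factors in the risk and in the sample size, in every convex model of finite capacity.

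\section{Comparison with arbitrary estimators}\label{B}
We now compare the posterior directly with a competitor, without computing any entropy.

\begin{theorem}\label{T-opt}
Let Assumptions~\ref{A-prior} and~\ref{A-kappa} hold. For an integer $0\le m<n/\kappa$, set
\[
b=\frac12\left(1-\frac{m\kappa}n\right)\qquad\mbox{and}\qquad A=\frac\kappa b+\frac{12}{b^2}.
\]
Let $T$ be any $S$-valued estimator based on $m$ observations, with risk $R_T(t)=\E_t[h^2(t,T)]$. Then, for all $s\in S$,
\[
\mathcal R(s)\le\frac1{bn}\E_s\left[\log\int e^{bnh^2(s,t)}d\post(t)\right]\le\sup_{t\in S}\left\{AR_T(t)-h^2(s,t)\right\}+\frac\Delta{bn}.
\]
\end{theorem}

The restriction $m<n/\kappa$ cannot be replaced by $m\le(1+\varepsilon)n/\kappa$, whatever the value of $A$.

\begin{proposition}\label{P-sharp}
Let $q>1/4$, $\kappa>4$ and $A>0$. There exist a finite model satisfying Assumption~\ref{A-kappa}, integers $m\le qn$, a reference prior and an estimator $T$ based on $m$ observations such that $\sup_s\mathcal R(s)>A\sup_tR_T(t)$.
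\end{proposition}

\paragraph{Interpretation}
For a reference prior, $\sup_s\mathcal R(s)$ is at most $A$ times the minimax risk of $S$-valued estimators with $m$ observations. There is no remainder term and no condition on the shape of $S$. Moreover, $T$ may be chosen for the point $s$ under study. If some estimator satisfies $R_T(t)\le\varepsilon^2+h^2(s,t)/A$ for all $t$, then $\mathcal R(s)\le A\varepsilon^2$. The posterior thus adapts simultaneously at all points near which estimation is easy.

The toy example is equivalent, for any $n$, to $n$ observations from $\mathcal N(s,nI_N)$. As $n\to\infty$, $8nh^2(t,u)\to\|t-u\|^2$ and $\kappa$ can be taken arbitrarily close to $4$. The theorem therefore applies with any fraction $m/n<1/4$. The examples of Proposition~\ref{P-sharp} are Gaussian, so $1/4$ is the exact threshold.

Assumption~\ref{A-kappa} cannot simply be dropped. On $\{-1,0,1,\ldots,N\}$, let $P_0=\delta_0$ and $P_j=(1-\eta)(\delta_{-1}+\delta_0)/2+\eta\delta_j$ for $1\le j\le N$. For the uniform prior on $\{1,\ldots,N\}$ we have $D_n(j)=[1-(1-\eta)^n]\log N$ and $D_n(0)=n\log[2/(1-\eta)]$. For large $N$ this is a reference prior, and $\mathcal R(0)>1/4$. Yet the estimator which equals $0$ if all $m$ observations vanish, and $1$ otherwise, has risk at most $\eta+2^{-m}$.

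\section{Coverage of credible balls}\label{C}
\subsection{Preliminary considerations}
We first extend Proposition~\ref{P-toy}. Let $V_k=\int K(P_t,\widehat P_k)\,d\post_k(t)=I_1(\post_k)$. This is the loss that the statistician expects to incur with $\widehat P_k$, given the data. Let $\post^{(i)}$ be the posterior based on all observations but $X_i$.

\begin{theorem}\label{T-mean}
Under Assumption~\ref{A-prior}, for all $s\in S$,
\begin{equation}\label{E-mean}
\E_s\big[K(P_s,\widehat P_{n-1})\big]\le\E_s\left[V_n+\frac1n\sum_{i=1}^nK\big(\post,\post^{(i)}\big)\right]+\frac\Delta n.
\end{equation}
If Assumption~\ref{A-M} also holds, the right-hand side is at most $2M\,\E_s[V_{n-1}]+\Delta/n$.
\end{theorem}

The bracket in (\ref{E-mean}) is observable. It adds the information expected from one more observation to the average information brought by one of the actual observations. An inequality between expectations does not, however, prevent the posterior from being concentrated at a wrong place most of the time. This requires a different argument.

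\subsection{Application to credible balls}
Our main result is the following.

\begin{theorem}\label{T-cover}
Let Assumptions~\ref{A-prior} and~\ref{A-M} hold. There exists a constant $\Lambda$, depending only on $M$, with the following property. Let $s\in S$, $d\ge1\vee n\mathcal R(s)$, $\beta\in(0,1/2]$ and
\[
\alpha=\left(\frac\beta{\log(ed)}\right)^\Lambda.
\]
On an event of $P_s^{\otimes n}$-probability at least $1-\beta$, every ball $\mathcal B(u,\rho)$ of posterior probability at least $1-\alpha$ satisfies
\begin{equation}\label{E-cover}
h^2(s,u)\le\Lambda\left(\rho^2+\frac{\sqrt{d/\beta}+\Delta}n\right).
\end{equation}
\end{theorem}

To get a confidence set, take $d=1\vee\sup_sn\mathcal R(s)$. This number does not depend on the unknown parameter, and Theorems~\ref{T-conc} and~\ref{T-opt} bound it. Choose measurably a ball $\mathcal B(\widehat u,\widehat\rho)$ of posterior probability at least $1-\alpha$ whose radius is within $n^{-1/2}$ of the smallest possible one. Let $\widehat r^{\,2}$ be the right-hand side of (\ref{E-cover}) with $\rho=\widehat\rho$.

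\begin{corollary}\label{C-cover}
Under Assumptions~\ref{A-prior} and~\ref{A-M}, let $\kappa=4+2\log M$, $m=\lfloor n/(2\kappa)\rfloor$ and $A=4\kappa+192$. For all $s\in S$, $\PP_s[s\in\mathcal B(\widehat u,\widehat r)]\ge1-\beta$ and
\[
\E_s\big[\widehat r^{\,2}\big]\le\Lambda'\left(\inf_T\sup_{t\in S}\left\{AR_T(t)-h^2(s,t)\right\}+\frac{\sqrt{d/\beta}+\Delta}n\right).
\]
Here $T$ ranges over the $S$-valued estimators based on $m$ observations, and $\Lambda'$ depends only on $M$.
\end{corollary}
{\em Proof:} Coverage follows from Theorem~\ref{T-cover}. By Markov's inequality, the ball with center $s$ and squared radius $(bn)^{-1}\log\big[\alpha^{-1}\int e^{bnh^2(s,t)}d\post(t)\big]$ has posterior probability at least $1-\alpha$. Apply Theorem~\ref{T-opt}, in which $b\ge1/4$, and note that $\log(1/\alpha)\le2\Lambda\sqrt{d/\beta}$.\cqfd\medskip

The additional term $\sqrt d/n$ is negligible with respect to the maximal risk $d/n$ when $d$ is large. It has the same order as the smallest squared radius of honest balls in a $d$-dimensional Gaussian model; see Li (1989), Baraud (2004) and Robins and van der Vaart (2006). We do not claim that it is needed in every model, and we do not know whether $\log(ed)$ can be removed from $\alpha$.

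\subsection{Two preliminary results}
In this subsection and the next, Assumptions~\ref{A-prior} and~\ref{A-M} hold and $s$ is fixed. Set
\[
\sigma=8M,\qquad\eta=\frac1{80\sigma^2},\qquad\ell_t=\log\frac{f_t}{f_s},\qquad L(\x)=\uD+\log\frac{g(\x)}{f_s(\x)}.
\]
For a vector of observations, $\ell_t$ is summed over the coordinates. For $t,u\in S$,
\begin{equation}\label{E-facts}
K(t,u)\le\sigma h^2(t,u),\qquad\E_s\big[\ell_t^2(X_1)\big]\le\sigma h^2(s,t),\qquad\E_s\left[\frac{f_t}{f_u}(X_1)\right]\le1+\sigma h(t,u)h(s,u).
\end{equation}
Indeed, $\int(f_t-f_u)^2f_u^{-1}d\mu\le2(1+\sqrt M)^2h^2(t,u)\le\sigma h^2(t,u)$, which gives the first bound. The third follows by the Cauchy-Schwarz inequality, since its left-hand side equals $1+\int(f_t-f_u)(f_s-f_u)f_u^{-1}d\mu$. The second comes from $\log^2y\le4M(\sqrt y-1)^2$ for $y\ge1/M$, and it remains true when $f_t$ is replaced by a mixture of densities of the model.

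The idea of the proof is as follows. By (\ref{E-key}), a concentrated posterior must sit on points which fit the sample almost as well as $s$ does. If these points are far from $s$, they fit a few fresh observations distinctly worse, and these observations are too few to move the posterior. This contradicts the exchangeability of the old and new observations.

For $j\ge1$, let $\W=(X_{n+1},\ldots,X_{n+j})$ be additional i.i.d.\ observations from $P_s$, used only in the proof. Define
\[
Z_t=\exp\left[\frac j{\sigma(n+j)}\sum_{i=1}^{n+j}\ell_t(X_i)\right]\prod_{i=n+1}^{n+j}\left(1-\frac{\ell_t(X_i)}\sigma\right),
\qquad U_j(\X)=\E_s\left[\left.\int Z_t\,d\post_{n+j}(t)\right|\X\right].
\]
All the factors are positive, because $|\ell_t|\le\log M\le\sigma/8$.

\begin{lemma}\label{L-exch}
For all $j\ge1$, $\E_s[U_j(\X)]\le1$.
\end{lemma}

\begin{lemma}\label{L-low}
Let $1\le j\le n/3$, $\alpha\le1/2$ and $\x\in\mathscr X^n$. Let $B=\mathcal B(u,\rho)$ satisfy $\post(B|\x)\ge1-\alpha$, and set $z=h(s,u)$. If
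\[
\rho\le\eta z,\qquad L(\x)\ge\log2-\eta nz^2\qquad\mbox{and}\qquad\alpha\le e^{-\sigma jz^2},
\]
then $U_j(\x)\ge\frac18\exp\left[jz^2/(16\sigma)\right]$.
\end{lemma}

\subsection{Proof of Theorem~\ref{T-cover}}
By Assumption~\ref{A-prior}, $\E_s[L(\X)]=\uD-D_n(s)\ge-\Delta$. Removing $X_n$ from the sample changes $L$ by $\log(\widehat f_{n-1}/f_s)(X_n)$, and $\post_{n-1}\le M\post_n$. The Efron-Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem~3.1), the second bound in (\ref{E-facts}) and the convexity of $h^2$ therefore give
\[
{\rm Var}_s[L(\X)]\le n\,\E_s\left[\log^2\frac{\widehat f_{n-1}}{f_s}(X_n)\right]\le n\sigma\,\E_s\left[\int h^2(s,t)\,d\post_{n-1}(t)\right]\le\sigma Md.
\]
Let $\mathcal J$ be the set of integers of the form $2^k$, $k\ge0$, in $[n\beta/(24d),n/3]$. It has at most $J=1+\log_2(8d/\beta)$ elements. By the inequalities of Chebyshev and Markov and Lemma~\ref{L-exch}, with probability at least $1-\beta$ we have simultaneously
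\begin{equation}\label{E-event}
L(\X)\ge-\Delta-\sqrt{\frac{3\sigma Md}\beta},\qquad\int h^2(s,t)\,d\post(t)\le\frac{3d}{n\beta},\qquad U_j(\X)<\frac{3J}\beta\ \mbox{ for all }j\in\mathcal J.
\end{equation}
Set $\lambda=16\sigma\log(24J/\beta)$ and $y=\log(ed)/\beta\ge2$. Since $J\le4y$, we have $24J/\beta\le96y^2\le y^9$. Hence
\[
1\le\lambda\le144\sigma\log y\le288\sigma\sqrt{d/\beta}.
\]
If $\Lambda\ge288\sigma^2$, it follows that $\alpha=y^{-\Lambda}\le e^{-2\sigma\lambda}\le1/2$.

Assume that (\ref{E-event}) holds and that a ball $B=\mathcal B(u,\rho)$ with $\post(B)\ge1-\alpha$ violates (\ref{E-cover}). Let $z=h(s,u)$. If $\Lambda$ is large enough, in terms of $M$ only, then
\[
\rho\le\eta z,\qquad\eta nz^2\ge\log2+\Delta+\sqrt{3\sigma Md/\beta}\qquad\mbox{and}\qquad nz^2\ge6\lambda.
\]
Since $h(s,t)\ge z/2$ on $B$ and $\post(B)\ge1/2$, the second inequality in (\ref{E-event}) gives $z^2\le24d/(n\beta)$.

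Let $j\ge1$ be the smallest power of two such that $jz^2\ge\lambda$. As $z\le1\le\lambda$, we have $jz^2<2\lambda$. The two bounds on $z$ then show that $j\in\mathcal J$, and $\alpha\le e^{-\sigma jz^2}$. Lemma~\ref{L-low} applies and gives $U_j(\X)\ge e^{\lambda/(16\sigma)}/8=3J/\beta$. This contradicts (\ref{E-event}).\cqfd

\section{Proofs}\label{P}
\subsection{Proof of Lemma~\ref{L-exch}}
Both $\post_{n+j}$ and the exponential factor of $Z_t$ are symmetric functions of $X_1,\ldots,X_{n+j}$. By exchangeability, the expectation is unchanged if the product in $Z_t$ is replaced by its average over all subsets of $j$ indices. Let $\overline\ell_t$ be the mean of the $n+j$ numbers $\ell_t(X_i)$. By Maclaurin's inequality this average is at most $(1-\overline\ell_t/\sigma)^j\le e^{-j\overline\ell_t/\sigma}$, which is the inverse of the exponential factor.\cqfd

\subsection{Proof of Lemma~\ref{L-low}}
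Write $\pi=\post(\cdot|\x)$, and let $\E$ denote expectation over $\W$. Note that $z/2\le h(s,t)\le3z/2$ on $B$. By Bayes' formula, $\int Z_t\,d\post_{n+j}\ge F/G$ with
\[
F=\int_BZ_t\,e^{\ell_t(\W)-\ell_u(\W)}d\pi(t)\qquad\mbox{and}\qquad G=\int_Se^{\ell_t(\W)-\ell_u(\W)}d\pi(t).
\]
By Jensen's inequality, $\log U_j(\x)\ge\E[\log F]-\E[\log G]$.

\paragraph{The denominator}
Write $G=G_1+G_2$, where $G_1$ and $G_2$ are the integrals over $B$ and $B^c$. By (\ref{E-facts}), $\E[G_1]\le e^{\sigma j\rho z}$. Moreover $\E[G_2e^{\ell_u(\W)}]=\pi(B^c)\le\alpha$ and, by (\ref{E-facts}) with $t=s$, $\E[e^{-\ell_u(\W)}]\le e^{\sigma jz^2}$. The Cauchy-Schwarz inequality gives $\E[\sqrt{G_2}]\le1$. Thus
\begin{equation}\label{E-G}
\E[\log G]\le2\log\E\big[\sqrt{G_1}+\sqrt{G_2}\big]\le2\log2+\sigma\eta jz^2.
\end{equation}

\paragraph{The numerator}
By Jensen's inequality again,
\[
\E[\log F]\ge-\log2+\int\left(\E[\log Z_t]-j\,\E_s\left[\log\frac{f_u}{f_t}(X_1)\right]\right)d\pi_B(t).
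\]
For $t\in B$, (\ref{E-facts}) gives $\E_s[\log(f_u/f_t)(X_1)]\le\sigma h(t,u)h(s,t)\le3\sigma\eta z^2/2$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, it also gives
\[
\E_s\left[\log\left(1-\frac{\ell_t(X_1)}\sigma\right)\right]\ge\frac{K(s,t)-h^2(s,t)}\sigma\ge\frac{K(s,t)}{2\sigma}.
\]
Using $j/(n+j)\le1/4$ and $K(s,t)\ge2h^2(s,t)\ge z^2/2$, we obtain
\[
\E[\log Z_t]\ge\frac{jK(s,t)}{2\sigma}+\frac{j\,[\ell_t(\x)-jK(s,t)]}{\sigma(n+j)}\ge\frac{jz^2}{8\sigma}+\frac{j\,\ell_t(\x)}{\sigma(n+j)}.
\]
It remains to bound the fit $\int\ell_t(\x)\,d\pi_B(t)$, and this is where the choice of the prior enters. The density of $\pi_B$ with respect to $\nu$ is $f_t(\x)/[g(\x)\pi(B)]$ on $B$. By (\ref{E-comp}) and (\ref{E-facts}), $I_n(\pi_B)\le n\sigma\rho^2\le\eta nz^2$. Hence (\ref{E-key}) yields
\[
\int\ell_t(\x)\,d\pi_B(t)=K(\pi_B,\nu)+\log\frac{g(\x)}{f_s(\x)}+\log\pi(B)\ge L(\x)-I_n(\pi_B)-\log2\ge-2\eta nz^2.
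\]
Combining these bounds with (\ref{E-G}),
\[
\log U_j(\x)\ge-3\log2+jz^2\left(\frac1{8\sigma}-\frac{2\eta}\sigma-\frac{5\sigma\eta}2\right).
\]
Each of the two subtracted terms in the bracket is at most $1/(32\sigma)$.\cqfd

\subsection{Proof of Theorem~\ref{T-mean}}
The first step is a leave-one-out identity of the kind used by Watanabe (2010). We may assume that the right-hand side of (\ref{E-mean}) is finite. Let $\widehat f^{(i)}$ be the predictive density associated with $\post^{(i)}$. Then $K(\post,\post^{(i)})=\int\log f_t(X_i)\,d\post(t)-\log\widehat f^{(i)}(X_i)$, so that, almost surely,
\[
K(\post,\nu)=\sum_{i=1}^nK\big(\post,\post^{(i)}\big)+\sum_{i=1}^n\log\frac{\widehat f^{(i)}}{f_s}(X_i)-\log\frac{g(\X)}{f_s(\X)}.
\]
By (\ref{E-key}), the left-hand side is at least $\uD-I_n(\post)\ge\uD-nV_n$. On the right, the second sum has the finite expectation $-n\E_s[K(P_s,\widehat P_{n-1})]$, and the last term contributes $D_n(s)\le\uD+\Delta$. This proves (\ref{E-mean}).

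Under Assumption~\ref{A-M}, $\post_n\le M\post_{n-1}$, hence $V_n\le\int K(P_t,\widehat P_{n-1})\,d\post_n(t)\le MV_{n-1}$. Given $X_1,\ldots,X_{n-1}$, the expectation of $K(\post_n,\post_{n-1})$ would be $I_1(\post_{n-1})=V_{n-1}$ if $X_n$ had distribution $\widehat P_{n-1}$. Since $f_s\le M\widehat f_{n-1}$, it is at most $MV_{n-1}$ under $P_s$. Symmetry completes the proof.\cqfd

\subsection{Proof of Proposition~\ref{P-ref}}
Suppose that, for some $\delta\ge0$,
\begin{equation}\label{E-eke}
I_n(\pi)\le I_n(\nu)+\delta\|\pi-\nu\|\quad\mbox{for all }\pi,\qquad\mbox{where }\|\pi-\nu\|=\sup_B|\pi(B)-\nu(B)|.
\end{equation}
For $\pi=(1-\lambda)\nu+\lambda\delta_s$, (\ref{E-comp}) gives $I_n(\pi)\ge(1-\lambda)I_n(\nu)+\lambda K(P_s^{\otimes n},P_\pi^{(n)})$. Thus $K(P_s^{\otimes n},P_\pi^{(n)})\le I_n(\nu)+\delta$. Letting $\lambda\to0$ and using the lower semicontinuity of $K$, we get $D_n(s)\le I_n(\nu)+\delta$.

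Next take $\pi=\nu+\lambda(\nu-\nu_B)$ with $0<\lambda\le\nu(B)$. Then
\[
I_n(\pi)\ge\int D_n\,d\pi-K(\pi,\nu)\ge I_n(\nu)+\lambda\left(I_n(\nu)-\int D_n\,d\nu_B\right)-\frac{\lambda^2}{\nu(B)}.
\]
Letting $\lambda\to0$ shows that $\int D_n\,d\nu_B\ge I_n(\nu)-\delta$. As $B$ is arbitrary, Assumption~\ref{A-prior} holds with $\uD=I_n(\nu)-\delta$ and $\Delta=2\delta$.

A reference prior satisfies (\ref{E-eke}) with $\delta=0$. Conversely, if $\Delta=0$ then $I_n(\pi)\le\int D_n\,d\pi\le\uD=I_n(\nu)$ for all $\pi$.

For the existence statement, let $H$ be the binary entropy. If $\pi=(1-\lambda)\pi_0+\lambda\pi_1$, then $0\le I_n(\pi)-(1-\lambda)I_n(\pi_0)\le\lambda C_n+H(\lambda)$. Two probabilities at distance $\lambda$ have such decompositions with the same $\pi_0$. So $I_n$ is bounded and continuous on the complete metric space of probabilities on $S$ with the distance $\|\cdot\|$. The variational principle of Ekeland (1974) states that such a function admits, for each $\delta>0$, a point $\nu$ satisfying (\ref{E-eke}).\cqfd

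\subsection{A change of measure and a robust test}
Fix $s\in S$, $1\le k\le n$ and $\gamma\ge0$, and set
\[
\mathcal E=\E_s\left[\log\int e^{\gamma nh^2(s,t)}d\post_k(t)\right].
\]
We consider two distributions for $(X_1,\ldots,X_k,\bt)$. Under $\QQ$, the $X_i$ are i.i.d.\ from $P_s$ and $\bt$ is then drawn from the probability proportional to $e^{\gamma nh^2(s,t)}d\post_k(t)$. Let $\pi$ be the resulting distribution of $\bt$ and $r^2=\int h^2(s,t)\,d\pi(t)$. Under $\PP_\pi$, $\bt$ is drawn from $\pi$ and the $X_i$ are then i.i.d.\ from $P_\bt$. We define $\PP_\nu$ in the same way.

\begin{lemma}\label{L-change}
Under Assumption~\ref{A-prior},
\[
K(\QQ,\PP_\pi)+D_n(s)-D_k(s)+\mathcal E\le I_n(\pi)+\gamma nr^2+\Delta.
\]
\end{lemma}
{\em Proof:} Apply the chain rule to $K(\QQ,\PP_\nu)$, conditioning first on the observations and then on $\bt$:
\[
D_k(s)+\gamma nr^2-\mathcal E=K(\QQ,\PP_\nu)=K(\pi,\nu)+K(\QQ,\PP_\pi).
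\]
All terms are finite, and $K(\pi,\nu)\ge\uD-I_n(\pi)\ge D_n(s)-\Delta-I_n(\pi)$ by (\ref{E-key}).\cqfd\medskip

We now bound $K(\QQ,\PP_\pi)$ from below. The test involved is a variant of the tests between Hellinger balls in Birg\'e (2013). It is combined with the inequality $\E_Q[\xi]\le K(Q,P)+\log\E_P[e^\xi]$, as in Zhang (2006).

Given $\bt$ and the $X_i$, draw a further sample $\X'$ of size $m$ from $P_\bt$. Let $T=T(\X')$ be any density estimator, and set $a^2=\E_\QQ[h^2(s,T)]$ and $\varepsilon^2=\E_\QQ[h^2(\bt,T)]$. By the triangle inequality, $a\ge|r-\varepsilon|$.

\begin{lemma}\label{L-test}
For $0<\theta<1$,
\begin{equation}\label{E-test}
2\theta ka^2\le K(\QQ,\PP_\pi)+I_m(\pi)+\frac{4\theta k}{1-\theta}\,\varepsilon^2.
\end{equation}
Moreover,
\begin{equation}\label{E-test2}
kr^2\le2K(\QQ,\PP_\pi)+7I_k(\pi).
\end{equation}
\end{lemma}
{\em Proof:} Let $u$ and $v$ be the square roots of the densities of $P_s$ and $T$, and let $\tau=(1-\theta)/2$. Set
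\[
w=(1-\tau)u+\tau v,\qquad\phi=\frac{(1-\tau)v+\tau u}w=1+\theta\,\frac{v-u}w,
\]
with $\phi=1$ where $u=v=0$. The function $\log\phi$ is bounded.

Let $P=p^2\cdot\mu$ be a probability, with $p\ge0$. Since $p^2=w(2p-w)+(p-w)^2$ and $(v-u)/w\le1/\tau$, we have, in $\mathbb L_2(\mu)$,
\[
\frac1\theta\int(\phi-1)\,dP\le\langle2p-w,v-u\rangle+\frac{\|p-w\|^2}\tau=\langle u,v-u\rangle+\frac{\|p-u\|^2}\tau.
\]
The equality is obtained by substituting $w=u+\tau(v-u)$. The right-hand side is $-h^2(s,T)+4h^2(P,P_s)/(1-\theta)$. Exchanging $u$ and $v$ turns $\phi$ into $1/\phi$. Therefore
\begin{equation}\label{E-phi}
\int\phi\,dP_s\le1-\theta h^2(s,T),\qquad\int\phi^{-1}dP_t\le1-\theta h^2(s,T)+\frac{4\theta}{1-\theta}h^2(t,T).
\end{equation}

Let $\Psi=\sum_{i\le k}\log\phi(X_i)$. Adjoining $\X'$ to $\QQ$ and $\PP_\pi$ by the same kernel does not change their divergence. The second bound in (\ref{E-phi}) and the variational inequality then give
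\[
-\E_\QQ[\Psi]+\theta ka^2-\frac{4\theta k}{1-\theta}\,\varepsilon^2\le K(\QQ,\PP_\pi).
\]
Now compare the distribution of $((X_1,\ldots,X_k),\X')$ under $\QQ$ with the product of its two marginals. The divergence is at most $I_m(\pi)$, because the two samples are independent given $\bt$. The first bound in (\ref{E-phi}) thus gives $\E_\QQ[\Psi]+\theta ka^2\le I_m(\pi)$. Adding the two inequalities proves (\ref{E-test}).

For (\ref{E-test2}), take $m=k$. As in Yang and Barron (1999), let $T$ be the average of the predictive densities for the prior $\pi$ based on the first $0,1,\ldots,k-1$ coordinates of $\X'$. By convexity, $2\varepsilon^2\le\E_\QQ[K(P_\bt,T)]\le I_k(\pi)/k$. Then (\ref{E-test}) with $\theta=1/2$ gives $ka^2\le K(\QQ,\PP_\pi)+3I_k(\pi)$, and we conclude from $r^2\le2a^2+2\varepsilon^2$.\cqfd

\subsection{Proofs of Theorems~\ref{T-conc} and~\ref{T-opt}}
Lemma~\ref{L-change} and (\ref{E-test2}) give
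\[
D_n(s)-D_k(s)+\mathcal E\le\frac92I_n(\pi)-\left(\frac k2-\gamma n\right)r^2+\Delta.
\]
The right-hand side is at most $9C_n(s)/2+\Delta$ whenever $k/2-\gamma n\ge n/4$. The choice $k=n$, $\gamma=1/4$ proves (\ref{E-conc}), and the bound on $\mathcal R(s)$ follows from Jensen's inequality. The choice $k=\lceil n/2\rceil$, $\gamma=0$ proves (\ref{E-pred}), by the convexity of $K$.

For Theorem~\ref{T-opt}, take $k=n$, $\gamma=b$ and $\theta=1-b/2$. With the given estimator $T$, $\varepsilon^2=\int R_T\,d\pi$. By (\ref{E-comp}), (\ref{E-incr}) and Assumption~\ref{A-kappa},
\[
I_m(\pi)\le m\kappa r^2=n(1-2b)r^2\qquad\mbox{and}\qquad I_n(\pi)\le I_m(\pi)+n\kappa\varepsilon^2.
\]
Also $a^2\ge r^2-2r\varepsilon\ge(1-b/2)r^2-2\varepsilon^2/b$, so that $2\theta a^2\ge2(1-b)r^2-4\varepsilon^2/b$. Insert these bounds in (\ref{E-test}) and Lemma~\ref{L-change}:
\[
2(1-b)r^2-\frac{4\varepsilon^2}b\le2(1-2b)r^2+\left(\kappa+\frac8b\right)\varepsilon^2+br^2+\frac{\Delta-\mathcal E}n.
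\]
This means that
\[
\frac{\mathcal E}{bn}\le\int\left[AR_T(t)-h^2(s,t)\right]d\pi(t)+\frac\Delta{bn}.
\]
The first inequality of the theorem is Jensen's.\cqfd

\subsection{Proof of Corollary~\ref{C-conc}}
(i) Let $r_l=2^lr_0$ for $l\ge0$. Form a mixture $\overline Q$ which spreads the weight $2^{-l-1}$ evenly over the $Q^{\otimes n}$ of the covering of $\mathcal B(s,r_l)$. Given $t$, let $l$ be the smallest index with $h(s,t)\le r_l$. Since $(l+1)\log2\le4^l\le nr_l^2/216$,
\[
K\big(P_t^{\otimes n},\overline Q\big)\le(l+1)\log2+\frac{2nr_l^2}{216}\le\frac{nr_l^2}{72}\le\frac{nr_0^2}{72}+\frac{nh^2(s,t)}{18}.
\]
By (\ref{E-comp}), $C_n(s)\le nr_0^2/72$, and Theorem~\ref{T-conc} applies.

(ii) Fix $r\ge0$. Let $\Gamma_k$ be the supremum of $I_k(\pi)$ over the $\pi$ with $\int h^2(s,t)\,d\pi(t)\le r^2$. It is finite for $k\le n$, and $\Gamma_{2m}\le\Gamma_m+mR^K_m$ by (\ref{E-incr}).

Given such a $\pi$, draw $\bt_1,\bt_2$ independently from it. Let $\pi'$ be the distribution of $(P_{\bt_1}+P_{\bt_2})/2$, which satisfies the same constraint by the convexity of $h^2$. Generate $2m$ observations from this mixture by means of independent uniform labels in $\{1,2\}$.

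If the labels are revealed, the information about $(\bt_1,\bt_2)$ is $2\E[I_{N_1}(\pi)]$, where $N_1$ is binomial with parameters $2m$ and $1/2$. By concavity, it is at least $2\E[\min(1,N_1/m)]I_m(\pi)\ge3I_m(\pi)/2$.

By the chain rule, hiding the labels costs at most the mutual information between labels and observations given $(\bt_1,\bt_2)$. For two probabilities $P,Q$ with densities $p,q$,
\[
K\left(P,\frac{P+Q}2\right)\le\int\frac{(p-q)^2}{2(p+q)}\,d\mu\le2h^2(P,Q).
\]
The cost is therefore at most $4m\E[h^2(\bt_1,\bt_2)]\le8mr^2$, where the last step is the variance bound in $\mathbb L_2(\mu)$.

Hence $\Gamma_{2m}\ge3\Gamma_m/2-8mr^2$, and so $\Gamma_m\le2mR^K_m+16mr^2$. Using (\ref{E-incr}) again, $\Gamma_n\le(n+m)R^K_m+nr^2/18$. As $r$ is arbitrary, $C_n(s)\le(n+m)R^K_m$. Both bounds now follow from Theorem~\ref{T-conc}.\cqfd

\subsection{Proof of Proposition~\ref{P-sharp}}
We may assume that $q<1$. Choose $c',c$ with $1/q<c'<c<4$, and set $v=\sqrt{2c\log N}$. Let $S=\{0,ve_1,\ldots,ve_N\}\subset\mathbb R^N$, where $(e_i)$ is the canonical basis. Let $P_t=\mathcal N(t,nI_N)$, $m=\lfloor qn\rfloor$, and let $\nu$ be uniform on the $ve_i$. The sample mean is sufficient and has covariance $I_N$, so $D_n$ does not depend on $n$.

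Consider the mean of the first $m$ observations. Let $T=ve_i$ if its largest coordinate is the $i$-th and exceeds $\sqrt{2c'\log N}$, and let $T=0$ otherwise. Since $qc'>1$ and $c'<c$, the Gaussian tail bound shows that $\max_t\PP_t[T\ne t]\to0$ as $N\to\infty$, uniformly for large $n$.

By symmetry and Fano's inequality, $D_n(ve_i)=I_n(\nu)\ge(1-o(1))\log N$. On the other hand, with $\xi_1,\ldots,\xi_N$ independent standard normal variables,
\[
D_n(0)\le\log N+\frac{v^2}2-v\,\E\Big[\max_i\xi_i\Big]=\left[(\sqrt c-1)^2+o(1)\right]\log N.
\]
Since $1<c<4$, for large $N$ we have $D_n(0)<I_n(\nu)$. By Proposition~\ref{P-ref}, $\nu$ is then a reference prior.

This prior gives no mass to $0$, so $\mathcal R(0)=h^2(0,ve_1)$. Meanwhile $R_T(t)\le2h^2(0,ve_1)\PP_t[T\ne t]$ for all $t$. Fix $N$ so large that $\mathcal R(0)>A\sup_tR_T(t)$ for all large $n$. Finally,
\[
K(t,u)=\frac{\|t-u\|^2}{2n}\qquad\mbox{and}\qquad h^2(t,u)=1-e^{-\|t-u\|^2/(8n)},
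\]
so Assumption~\ref{A-kappa} holds with the given $\kappa>4$ once $n$ is large enough.\cqfd

\section*{References}
{\small\setlength{\parskip}{1mm}

ABBOTT, M.C. and MACHTA, B.B. (2023). Far from asymptopia: unbiased high-dimensional inference cannot assume unlimited data. {\it Entropy} {\bf25}, 434. ArXiv e-print 2205.03343.

BARAUD, Y. (2004). Confidence balls in Gaussian regression. {\it Ann. Statist.} {\bf32}, 528-551.

BARAUD, Y. and BIRG\'E, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. {\it Ann. Statist.} {\bf48}, 3699-3720.

BERGER, J.O., BERNARDO, J.M. and MENDOZA, M. (1989). On priors that maximize expected information. In {\it Recent Developments in Statistics and their Applications}, 1-20. Freedom Academy, Seoul.

BERGER, J.O., BERNARDO, J.M. and SUN, D. (2009). The formal definition of reference priors. {\it Ann. Statist.} {\bf37}, 905-938.

BERNARDO, J.M. (1979). Reference posterior distributions for Bayesian inference. {\it J. Roy. Statist. Soc. B} {\bf41}, 113-147.

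BIRG\'E, L. (2013). Robust tests for model selection. {\it IMS Collections} {\bf9}, 47-64.

BIRG\'E, L. (2015). About the non-asymptotic behaviour of Bayes estimators. {\it J. Statist. Plann. Inference} {\bf166}, 67-77. ArXiv e-print 1402.3695.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). {\it Concentration Inequalities}. Oxford University Press, Oxford.

CLARKE, B.S. and BARRON, A.R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. {\it J. Statist. Plann. Inference} {\bf41}, 37-60.

DUANMU, H., ROY, D.M. and SMITH, A. (2023). Existence of matching priors on compact spaces. {\it Biometrika} {\bf110}, 763-776.

EKELAND, I. (1974). On the variational principle. {\it J. Math. Anal. Appl.} {\bf47}, 324-353.

FREEDMAN, D. (1999). On the Bernstein-von Mises theorem with infinite-dimensional parameters. {\it Ann. Statist.} {\bf27}, 1119-1140.

GHOSAL, S., GHOSH, J.K. and van der VAART, A.W. (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} {\bf28}, 500-531.

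HAUSSLER, D. (1997). A general minimax result for relative entropy. {\it IEEE Trans. Inform. Theory} {\bf43}, 1276-1280.

KEMPERMAN, J.H.B. (1974). On the Shannon capacity of an arbitrary channel. {\it Indag. Math.} {\bf77}, 101-115.

KLEIJN, B.J.K. (2021). Frequentist validity of Bayesian limits. {\it Ann. Statist.} {\bf49}, 182-202.

Le CAM, L.M. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} {\bf1}, 38-53.

Le CAM, L.M. (1982). On the risk of Bayes estimates. In {\it Statistical Decision Theory and Related Topics III, Vol.~2}, 121-137. Academic Press, New York.

LI, K.-C. (1989). Honest confidence regions for nonparametric regression. {\it Ann. Statist.} {\bf17}, 1001-1008.

M\"ULLER, U.K. and NORETS, A. (2016). Coverage inducing priors in nonstandard inference problems. {\it J. Amer. Statist. Assoc.} {\bf111}, 1233-1241.

NEYKOV, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. {\it IEEE Trans. Inform. Theory} {\bf69}, 1244-1260.

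ROBINS, J. and van der VAART, A.W. (2006). Adaptive nonparametric confidence sets. {\it Ann. Statist.} {\bf34}, 229-253.

ROUSSEAU, J. and SZAB\'O, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. {\it Ann. Statist.} {\bf48}, 2155-2179.

SZAB\'O, B., van der VAART, A.W. and van ZANTEN, J.H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. {\it Ann. Statist.} {\bf43}, 1391-1428.

WATANABE, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. {\it J. Mach. Learn. Res.} {\bf11}, 3571-3594.

YANG, Y. and BARRON, A.R. (1999). Information-theoretic determination of minimax rates of convergence. {\it Ann. Statist.} {\bf27}, 1564-1599.

ZHANG, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. {\it Ann. Statist.} {\bf34}, 2180-2210.

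}
\end{document}
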